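# The boundary effect for space-filling lattice designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the space-filling quality of a lattice is lost when it is restricted to the unit cube. Sakai and Goda showed that the Euclidean covering radius of a fine lattice grows by a factor of at most $1+\sqrt d$. We prove that, over lattices containing $\mathbb Z^d$, the worst-case factor has order exactly $\sqrt{\log d}$. This holds in every fixed $\ell_p$-norm with $1<p<\infty$. In the Euclidean norm, for fixed $\varepsilon>0$, large $d$ and all sufficiently large prime numbers $N$ of points, a loss of this order occurs for rank-1 lattices of mesh ratio at most $2+\varepsilon$, under every shift. The boundary also limits the best designs. For large $d$ and $N>\lceil10\sqrt d\rceil^d$, every shifted design from a lattice containing $\mathbb Z^d$ has mesh ratio above $3.02$, although unstructured designs attain $2$. Conversely, rank-1 lattices attain $4+\varepsilon$ for large $d$ and all sufficiently large primes $N$.

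## 1. Introduction

A design for a computer experiment should leave no large hole and contain no close pair of points. The mesh ratio, that is, the covering radius divided by the separation radius, measures both requirements at once. Pronzato and Zhigljavsky [9] showed that greedy packing keeps it at most $2$ in every dimension. Lattice designs are much easier to store and generate, so it is natural to ask how close they come to this value.

Dick, Goda, Larcher, Pillichshammer and Suzuki [3] proved the existence of rank-1 lattice point sets whose mesh ratio is bounded in the number of points. They left the dependence on the dimension $d$ open. Sakai and Goda [13] then gave two constructions. Both are analyzed by bounding the mesh ratio of the infinite lattice $\Lambda$ and then passing to the design $P=\Lambda\cap[0,1)^d$. In the maximum norm, the second step at most doubles the covering radius $h$ [3, Lemma 2.4]. In the Euclidean norm, it is shown in [13, Section 2.3] that
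$$h(P)\le(1+\sqrt d)\,h(\Lambda)\qquad\text{if }h(\Lambda)<1/2. \tag{1.1}$$

Two recent papers in the geometry of numbers bear on this step. Let $\mu(K,\Lambda)$ denote the least $t$ with $tK+\Lambda=\mathbb R^d$. Lian, Wang and Xue [7] proved that $\mu(K,\Lambda)=O(\log d)\,\mu(K-K,\Lambda)$ for all convex bodies $K$. Applied to the orthants of a ball, this lowers the factor in (1.1) to $O(\log d)$ for fine lattices. They also found simplices for which the ratio has order $\sqrt{\log d}$, and conjectured that this is the worst case. Letwin, Reis and Rothvoss [6] showed that stable lattices admit subgaussian random vectors that are uniform modulo the lattice. We use both their theorem and the dyadic structure of the simplices in [7].

Our contributions are the following.

1. *Sharp order of the boundary factor*: For every lattice containing $\mathbb Z^d$ and every shift, the factor in (1.1) can be replaced by $16\sqrt{\log(5d)}$ (Theorem 3.3). It cannot be replaced by anything smaller than $\sqrt{\log_2(4d)}$ for $d\ge2$, even for rank-1 lattices with the best shift (Theorem 3.6). The order $\sqrt{\log d}$ is sharp in each fixed $\ell_p$-norm with $1<p<\infty$. In the Euclidean norm it persists, for large $d$, among lattices of mesh ratio at most $2+\varepsilon$. This is essentially the smallest mesh ratio known for high-dimensional lattices [2, 8].

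2. *Bounds on the smallest mesh ratio*: For large $d$, no shifted design with more than $\lceil10\sqrt d\rceil^d$ points from a lattice containing $\mathbb Z^d$ has mesh ratio $3.02$ or less (Theorem 4.1). Thus no refinement of the constructions in [13] can match greedy packing. On the other hand, rank-1 lattices attain $4+\varepsilon$ for large $d$ and all sufficiently large prime numbers of points (Theorem 4.2).

Section 2 fixes notation and collects facts about random lattices. Sections 3 and 4 prove the two groups of results, and Section 5 lists what remains open.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $V_k$ for the volume of the unit ball in $\mathbb R^k$, and $\pi_W$ for the orthogonal projection onto a subspace $W$. The all-ones vector is $\mathbf 1$, and $\log$ is the natural logarithm. Terms $o(1)$ tend to zero as $d\to\infty$.

### 2.1. Lattice designs

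For a full-rank lattice $\Lambda\subset\mathbb R^d$ and a finite set $P\subset[0,1]^d$, the covering radii are
$$h_p(\Lambda)=\sup_{x\in\mathbb R^d}\min_{y\in\Lambda}\|x-y\|_p,\qquad h_p(P)=\sup_{x\in[0,1]^d}\min_{y\in P}\|x-y\|_p .$$
We write $h=h_2$. The separation radius $q$ is half the least Euclidean distance between distinct points, and the mesh ratio is $\rho=h/q$. We put $\lambda_1(\Lambda)=2q(\Lambda)$ and denote the dual lattice by $\Lambda^\perp$.

An *integration lattice* is a lattice containing $\mathbb Z^d$. For such a lattice and a shift $\Delta\in\mathbb R^d$, the design
$$P(\Lambda,\Delta)=(\Lambda+\Delta)\cap[0,1)^d$$
has $N=1/\det\Lambda$ points, and its separation radius is at least $q(\Lambda)$. The *rank-1 lattices* are $\Lambda_{N,z}=\mathbb Z z/N+\mathbb Z^d$ with $z\in\{1,\dots,N-1\}^d$. For prime $N$, their designs are Latin hypercube designs.

### 2.2. Random lattices

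The lattices of determinant $D$ in $\mathbb R^k$, $k\ge2$, carry a unique $\mathrm{SL}_k(\mathbb R)$-invariant probability measure. If $\Gamma$ has this distribution, then $\Gamma^\perp$ has the corresponding distribution for $1/D$. Siegel's theorem [14] states that, for measurable $f\ge0$,
$$\mathbb E\sum_{v\in\Gamma\setminus\{0\}}f(v)=\frac1D\int_{\mathbb R^k}f. \tag{2.1}$$

The first lemma lets us imitate any lattice by rank-1 lattices.

**Lemma 2.1.** *Let $d\ge2$, let $L\subset\mathbb R^d$ be a lattice, and let $\mathcal U\subset\mathrm{SL}_d(\mathbb R)$ be nonempty and open. For every sufficiently large prime $N$, there are $z\in\{1,\dots,N-1\}^d$ and $A\in\mathcal U$ such that $\Lambda_{N,z}=tAL$, where $t=(N\det L)^{-1/d}$.*

*Proof.* Goldstein and Mayer [4] proved that the sublattices of prime index $N$ in $\mathbb Z^d$, rescaled to determinant one, equidistribute as $N\to\infty$. Their duals are the lattices $\mathbb Zz/N+\mathbb Z^d$ with $z\not\equiv0\pmod N$. Hence the proportion of these having the form $tAL$ with $A\in\mathcal U$ stays bounded away from zero. The proportion with some $z_j\equiv0$ is $O(d/N)$. $\square$

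The second lemma attaches a few prescribed coordinates to a lattice without creating short vectors.

**Lemma 2.2.** *Let $1\le l\le d^{3/4}$ and $k=d-l$. Let $M\subset\mathbb R^l$ and $\Gamma\subset\mathbb R^k$ be lattices with $\lambda_1(M)\ge1/d$, $\det\Gamma=V_k$ and $\lambda_1(\Gamma)\ge1-o(1)$. Let $\varphi:M\to\mathbb R^k$ be the homomorphism that sends a basis of $M$ to independent uniform points of a fundamental parallelepiped of $\Gamma$. Put*
$$L=\{(v,\varphi(v)+\gamma)\mid v\in M,\ \gamma\in\Gamma\}.$$
*Then $h(L)^2\le h(M)^2+h(\Gamma)^2$, and $\lambda_1(L)\ge1-o(1)$ with probability $1-o(1)$.*

*Proof.* For the covering radius, approximate the first $l$ coordinates by choosing $v$, and then the others by choosing $\gamma$.

For $v\ne0$, the point $\varphi(v)$ is uniform modulo $\Gamma$. It therefore lies within distance $r=1-d^{-1/8}$ of $\Gamma$ with probability at most $r^k$. At most $(2d+1)^l$ vectors $v\in M$ satisfy $|v|\le1$, and $(2d+1)^lr^k=o(1)$. So $\lambda_1(L)\ge\min(r,\lambda_1(\Gamma))$ with probability $1-o(1)$. $\square$

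## 3. The sharp order of the boundary factor

The proof of (1.1) moves a ball into the cube, which is expensive near a corner. We instead look for an axis-parallel box that always contains a lattice point, with side lengths adapted to the lattice.

### 3.1. Subgaussian dithers

A *dither* for a lattice $\Lambda$ is a random vector in the span of $\Lambda$ that is uniform modulo $\Lambda$. Equivalently, $\mathbb E e^{2\pi\mathrm i\,w\cdot Y}=0$ for all nonzero $w\in\Lambda^\perp$. A dither has a density, which is bounded by $1/\det\Lambda$. For a positive semidefinite matrix $S$, we call $Y$ *$S$-subgaussian* if
$$\mathbb E e^{\theta\cdot Y}\le e^{\theta\cdot S\theta/2}\quad\text{for all }\theta.$$

The next lemma is a form of the theorem of Letwin, Reis and Rothvoss [6], with the same constant. We claim no originality for it and give a proof for completeness.

**Lemma 3.1.** *Let $\Lambda\subset\mathbb R^k$ be a full-rank lattice and $\kappa=\frac e{2\pi}(\det\Lambda)^{2/k}$. There is a nonzero subspace $E$, spanned by lattice vectors, such that $\Lambda\cap E$ has a $\kappa\pi_E$-subgaussian dither.*

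*Proof.* For positive semidefinite $A$, let $Q_A(v)=\sup_\theta(2\theta\cdot v-\theta\cdot A\theta)$. This equals $v\cdot A^{-1}v$ on the range of $A$ and is infinite elsewhere. Define
$$F(A)=\log\sum_{v\in\Lambda}e^{-Q_A(v)/2}-\frac{\operatorname{tr}A}{2\kappa}.$$
Each $Q_A(v)$ is lower semicontinuous in $A$, and $Q_A(v)\ge|v|^2/\operatorname{tr}A$ for $v\ne0$. Hence $F$ is upper semicontinuous and tends to $-\infty$ as $\operatorname{tr}A\to\infty$. Let $A$ be a maximizer. By Poisson summation,
$$F(A)\ge F(\kappa I)>\log\frac{(2\pi\kappa)^{k/2}}{\det\Lambda}-\frac k2=0.$$
So the lattice vectors in the range of $A$ span a nonzero subspace $E$.

Write $Q_A(v)=v\cdot Bv$ on $E$, where $B$ is a positive definite operator on $E$. Let $A'$ be $B^{-1}$ extended by zero. Then $Q_{A'}\ge Q_A$, with equality on $\Lambda$. By convex duality $A'\preceq A$, so $A'$ is also a maximizer.For $x\in E$, put
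$$\psi(x)=\log\sum_{v\in\Lambda\cap E}e^{-v\cdot Bv/2-v\cdot Bx}.$$
Let $C$ be the covariance of the distribution on $\Lambda\cap E$ with weights $e^{-v\cdot Bv/2}$. Differentiating $F$ at $A'$ among the operators on $E$ gives $BCB=I/\kappa$. In other words, $\nabla^2\psi(0)=I/\kappa$.

Regev and Stephens-Davidowitz [10] proved that the function $\Theta(x)=\sum_{v\in\Lambda\cap E}e^{-(x+v)\cdot B(x+v)/2}$ satisfies
$$\Theta(x)^2\Theta(y)^2\le\Theta(0)^2\Theta(x+y)\Theta(x-y).$$
Since $\psi(x)=x\cdot Bx/2+\log\Theta(x)$, this reads
$$\psi(x+y)+\psi(x-y)-2\psi(x)\ge2\psi(y)-2\psi(0).$$
Letting $y\to0$ yields $\nabla^2\psi(x)\succeq I/\kappa$ for all $x\in E$.

The translates of $e^{-\psi}$ by $\Lambda\cap E$ sum to one. Thus a random vector $Y$ with density proportional to $e^{-\psi}$ is a symmetric dither. By the Brascamp–Lieb inequality [1], a density $e^{-\phi}$ with $\nabla^2\phi\succeq I/\kappa$ has covariance at most $\kappa I$. This applies to every exponential tilt of $Y$. Hence $\log\mathbb Ee^{\theta\cdot Y}$ has Hessian at most $\kappa\pi_E$, and it vanishes at zero together with its gradient. $\square$

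**Corollary 3.2.** *For every lattice $\Lambda\subset\mathbb R^d$, there are subspaces $\mathbb R^d=W_1\supsetneq\dots\supsetneq W_{r+1}=\{0\}$, of dimensions $k_i$, such that each $\pi_{W_i}\Lambda$ is a lattice and $\Lambda$ has an $S$-subgaussian dither with*
$$S=\sum_{i=1}^r\kappa_i(\pi_{W_i}-\pi_{W_{i+1}}),\qquad\kappa_i=\frac e{2\pi}\det(\pi_{W_i}\Lambda)^{2/k_i}.$$

*Proof.* Apply Lemma 3.1 to $\pi_{W_i}\Lambda$, obtaining $E_i$ and $Y_i$. Let $W_{i+1}$ be the orthogonal complement of $E_i$ in $W_i$. Take the $Y_i$ independent, so that their sum is $S$-subgaussian.

For a nonzero $w\in\Lambda^\perp$, let $i$ be the largest index with $w\in W_i$. Then $\pi_{E_i}w$ is a nonzero dual vector of $(\pi_{W_i}\Lambda)\cap E_i$. Hence $\mathbb Ee^{2\pi\mathrm i\,w\cdot Y_i}=0$, and the sum is a dither. $\square$

### 3.2. Upper bound

It remains to bound the diagonal of $S$ by the covering radius. For $p\ge2$, second moments suffice. For $p<2$ they can be too large, and we replace them by correlations with a Gaussian vector adapted to the subspaces $W_i$.

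**Theorem 3.3.** *Let $C_p=16$ for $2\le p<\infty$, and $C_p=26/\sqrt{p-1}$ for $1<p<2$. For every lattice $\Lambda\subset\mathbb R^d$, there is an open axis-parallel box of $\ell_p$-diameter at most $C_p\sqrt{\log(5d)}\,h_p(\Lambda)$, every translate of which meets $\Lambda$. If $\Lambda$ is an integration lattice, then every design $P=P(\Lambda,\Delta)$ satisfies*
$$h_p(P)\le C_p\sqrt{\log(5d)}\,h_p(\Lambda).$$
*In particular, $\rho(P)\le16\sqrt{\log(5d)}\,\rho(\Lambda)$ if $|P|\ge2$.*

*Proof.* Let $U$ be an $\ell_p$-shortest representative of a uniform point of $\mathbb R^d/\Lambda$. Put $\sigma_j=(\mathbb E|U_j|^p)^{1/p}>0$, so that $\|\sigma\|_p\le h_p(\Lambda)$. Whenever $\pi_W\Lambda$ is a lattice, $\pi_WU$ is a dither for it. Its differential entropy therefore satisfies
$$\operatorname{Ent}(\pi_WU)\ge\log\det(\pi_W\Lambda). \tag{3.1}$$
The same holds after any invertible linear change of coordinates. We first find an $S$-subgaussian dither for $\Lambda$ such that the numbers $s_j=\sqrt{S_{jj}}$ satisfy
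$$4\sqrt2\,\|s\|_p\le C_p\|\sigma\|_p. \tag{3.2}$$

*The case $p\ge2$.* Let $\Sigma=\mathbb EUU^\top$, and apply Corollary 3.2 to $\Sigma^{-1/2}\Lambda$. Every $k$-dimensional projection of $\Sigma^{-1/2}U$ has entropy at most $\frac k2\log(2\pi e)$. By (3.1), $\kappa_i\le e^2$ for all $i$. Transforming back, we may take $S=e^2\Sigma$. Then $s_j\le e\sigma_j$, and (3.2) follows from $4\sqrt2\,e<16$.

*The case $1<p<2$.* Let $D=\operatorname{diag}(\sigma_j^{p/2-1})$. Apply Corollary 3.2 to $D\Lambda$, obtaining subspaces $W_i$ and a matrix $S'$. Choose an orthonormal basis whose first $k_i$ vectors span $W_i$ for every $i$. Let $\xi_1,\dots,\xi_d$ be the coordinates of $DU$ in this basis.

Rosenblatt's transformation [12] gives a standard Gaussian vector $g=(g_1,\dots,g_d)$ with two properties. Each $g_j$ is independent of $(\xi_1,\dots,\xi_{j-1})$. Moreover $\xi_j=T_j(g_j)$, where $T_j$ is a bounded nondecreasing function that depends on $\xi_1,\dots,\xi_{j-1}$. Integration by parts and Jensen's inequality give
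$$m_j:=\mathbb E\,\xi_jg_j\ge\mathbb E\,T_j'(g_j)\ge\exp\mathbb E\log T_j'(g_j).$$
Almost everywhere, $T_j'(t)$ is the Gaussian density at $t$ divided by the conditional density of $\xi_j$ at $T_j(t)$. The chain rule for entropy and (3.1) now imply
$$m_1\cdots m_{k_i}\ge(2\pi e)^{-k_i/2}\det(\pi_{W_i}D\Lambda).$$

Put $J=\mathbb E[(DU)g^\top]$. Since $\mathbb E\,\xi_ag_b=0$ for $a<b$, the compression of $JJ^\top$ to $W_i$ has determinant $(m_1\cdots m_{k_i})^2$. Let $G_k$ be the geometric mean of the $k$ largest eigenvalues of $JJ^\top$. Eigenvalue interlacing gives $\kappa_i\le e^2G_{k_i}$. As $G_k$ is nonincreasing, Carleman's inequality yields
$$\operatorname{tr}S'=\sum_i(k_i-k_{i+1})\kappa_i\le e^2\sum_{k=1}^dG_k\le e^3\operatorname{tr}JJ^\top.$$

The $j$-th row of $J$ has length $\sup_{|\theta|=1}\mathbb E[(DU)_j\,\theta\cdot g]$. A standard Gaussian variable has $L^{p/(p-1)}$-norm at most $(p-1)^{-1/2}$. By Hölder's inequality, the row has length at most $\sigma_j^{p/2}(p-1)^{-1/2}$. Hence
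$$\operatorname{tr}S'\le e^3\|\sigma\|_p^p/(p-1).$$
For $S=D^{-1}S'D^{-1}$ we have $s_j=\sigma_j^{1-p/2}\sqrt{S'_{jj}}$. Hölder's inequality again gives
$$\|s\|_p\le\|\sigma\|_p^{1-p/2}\sqrt{\operatorname{tr}S'}\le\frac{e^{3/2}}{\sqrt{p-1}}\|\sigma\|_p.$$
Since $4\sqrt2\,e^{3/2}<26$, this proves (3.2).

*The box.* Let $Y$ be the dither just found. Put $t_j=s_j\sqrt{2\log(5d)}$ and $Q=\prod_j(-t_j,t_j)$. Then $\mathbb P(|Y_j|\ge t_j)\le2/(5d)$, so the image of $Q$ in $\mathbb R^d/\Lambda$ has measure at least $3/5$. Any two translates of this image intersect, which means that $2Q+\Lambda=\mathbb R^d$. The box $2Q$ has sides $4t_j$, and (3.2) bounds its diameter.

Finally, let $\Lambda\supseteq\mathbb Z^d$ and $x\in[0,1]^d$. Choose open intervals $I_j$ of length $4t_j$. Whenever $4t_j\le1$, choose $I_j\subseteq(0,1)$ with $x_j$ in its closure. The box $\prod_jI_j$ contains a point of $\Lambda+\Delta$. Reducing this point modulo $\mathbb Z^d$ gives $y\in P$ with $|x_j-y_j|\le4t_j$ for all $j$. $\square$

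**Remark 3.4.** The body $K=\{y\ge0\mid\|y\|_p\le1\}$ contains a translate of every axis-parallel box of $\ell_p$-diameter one. Also, $K-K$ lies in the $\ell_p$-ball of radius two. Hence
$$\mu(K,\Lambda)\le2C_p\sqrt{\log(5d)}\,\mu(K-K,\Lambda).$$
This confirms [7, Conjecture 4.1] for these bodies, for each fixed $1<p<\infty$.

### 3.3. Matching examples

Along an edge of the cube, $d-1$ coordinates are restricted to one sign. A generic edge also passes close to every position relative to the lattice. One empty region of the right shape therefore spoils all shifts at once.

**Lemma 3.5.** *Let $d\ge2$ and $1\le p<\infty$. Let $L\subset\mathbb R^d$ be a lattice, $u\in\mathbb R^d$ and $R>0$. Assume that $\|y\|_p\ge R$ for all $y\in L+u$ with $y_1,\dots,y_{d-1}>0$. For each $\delta>0$ and every sufficiently large prime $N$, there are $t>0$ and $\Lambda=\Lambda_{N,z}$ such that*
$$h_p(\Lambda)\le(1+\delta)t\,h_p(L),\qquad q(\Lambda)\ge(1-\delta)t\,q(L),$$
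*and every design $P=P(\Lambda,\Delta)$ has $h_p(P)\ge(1-\delta)tR$ and $q(P)=q(\Lambda)$.*

*Proof.* Let $\eta=\delta R/(4d)$. The compact set
$$K=\{y\mid y_1,\dots,y_{d-1}\ge\eta,\ \|y\|_p\le R-\eta\}$$
misses $L+u$. So it misses $AL+u$ for all $A$ in a neighborhood of $I$ in $\mathrm{SL}_d(\mathbb R)$. Shrink this neighborhood so that $A$ changes $h_p(L)$ and $q(L)$ by factors within $1\pm\delta$.

Choose $A_0$ in it such that no nonzero vector of $(A_0L)^\perp$ is orthogonal to the last unit vector $e_d$. This excludes only a null set. By Kronecker's theorem, the ray $[0,\infty)e_d$ is dense modulo $A_0L$. By compactness, there are $T>0$ and a smaller neighborhood $\mathcal U$ of $A_0$ such that $[0,T]e_d+AL$ is $\eta$-dense in the maximum norm for all $A\in\mathcal U$. Take $\Lambda=tAL$ from Lemma 2.1. For large $N$, we have $tT\le1$ and $h(\Lambda)<1/6$.

Given $\Delta$, choose $\tau\in[0,T]$ and $b$ with $\|b\|_\infty\le\eta$ such that
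$$\Delta/t-u+2\eta\mathbf 1\in\tau e_d+b+AL.$$
For $x\in P$, the point $y=x/t-\tau e_d+2\eta\mathbf 1-b$ lies in $AL+u$, and its first $d-1$ coordinates are at least $\eta$. Since $y\notin K$,
$$\|x-t\tau e_d\|_p\ge t(R-\eta-3d\eta)\ge(1-\delta)tR.$$
The point $t\tau e_d$ lies in the cube, so the bound on $h_p(P)$ follows.

Some point of $\Lambda+\Delta$ lies within $h(\Lambda)$ of the center of the cube. Since $\lambda_1(\Lambda)\le2h(\Lambda)$, it stays in the open cube when a shortest vector is added. Thus $q(P)=q(\Lambda)$. $\square$

The empty region comes from the Haar system. Up to a linear map, this is the dyadic configuration behind the simplices of [7, Section 2].

Let $n=2^m$. For each dyadic interval $I\subseteq\{1,\dots,n\}$ with $|I|\ge2$, let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. These vectors and $\mathbf 1$ form an orthogonal basis of $\mathbb R^n$. Put
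$$H_m=4\mathbb Z\,\mathbf 1+\sum_I2\mathbb Z\,\chi_I,\qquad u_m=m\mathbf 1+\sum_I\chi_I .$$

A point $y\in H_m+u_m$ has the form $c\mathbf 1+\sum_Ic_I\chi_I$, with $c\in m+4\mathbb Z$ and all $c_I$ odd. Start from the whole interval and repeatedly pass to the half on which $c_I\chi_I$ is negative. This ends at a coordinate with $y_j\le c-m$. If all coordinates of $y$ are positive, their mean $c$ must therefore be at least $m+4$. Consequently,
$$y\in(H_m+u_m)\cap(0,\infty)^n\quad\Longrightarrow\quad\|y\|_p\ge(m+4)n^{1/p}. \tag{3.3}$$

Every point of $\mathbb R^n$ is congruent modulo $H_m$ to one with $|c|\le2$ and all $|c_I|\le1$. By convexity, the norm of such a point is largest when all $c_I=\pm1$. In that case, a uniformly chosen coordinate of $\sum_Ic_I\chi_I$ is distributed as a sum of $m$ independent signs. Khintchine's inequality, and orthogonality for $p=2$, give
$$h_p(H_m)\le(2+\sqrt{pm})\,n^{1/p}\le\sqrt{(p+1)(m+4)}\,n^{1/p},\qquad h(H_m)\le\sqrt{(m+4)n}. \tag{3.4}$$

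The lattice $H_m$ has very short vectors, so it is a poor design even without a boundary. Part (ii) below removes this defect.

**Theorem 3.6.**

(i) *Let $d\ge2$ and $1\le p<\infty$. For every sufficiently large prime $N$, there is $\Lambda=\Lambda_{N,z}$ such that, for all $\Delta$,*
$$h_p(P(\Lambda,\Delta))\ge\sqrt{\frac{\log_2(4d)}{p+1}}\;h_p(\Lambda).$$
*For $p=2$, the denominator $p+1$ can be omitted.*

(ii) *Let $0<\varepsilon\le1$, and let $d$ be sufficiently large in terms of $\varepsilon$. For every sufficiently large prime $N$, there is $\Lambda=\Lambda_{N,z}$ such that, for all $\Delta$,*
$$\rho(\Lambda)\le2+\varepsilon\qquad\text{and}\qquad\rho(P(\Lambda,\Delta))\ge\sqrt{\tfrac\varepsilon2\log d}\;\rho(\Lambda).$$

*Proof.* (i) Let $m=\lfloor\log_2(d-1)\rfloor$, so that $m+4>\log_2(4d)$. Take $L=H_m\times\eta\mathbb Z^{d-n}$ and $u=(u_m,0)$. By (3.3), Lemma 3.5 applies with $R=(m+4)n^{1/p}$. The claim follows from (3.4) when $\eta$ and $\delta$ are small.

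(ii) Let $m=\lfloor\frac34\log_2d\rfloor$, $l=2^m$ and $k=d-l$. Consider a random lattice $\Gamma\subset\mathbb R^k$ of determinant $V_k$. By [8, Corollary 1.4], its covering density $h(\Gamma)^k$ is $O(k^3)$ with probability $1-o(1)$. By (2.1), $\lambda_1(\Gamma)\ge k^{-1/k}$ with probability at least $1-1/k$. Fix $\Gamma$ with both properties.

Let $M=aH_m$, where $a=\sqrt{\varepsilon/((m+4)l)}$. Then $h(M)^2\le\varepsilon$, and $\lambda_1(M)\ge2a\ge1/d$ for large $d$. Lemma 2.2 provides a lattice $L$ with
$$h(L)\le\sqrt{1+\varepsilon}+o(1),\qquad\rho(L)\le2\sqrt{1+\varepsilon}+o(1)<2+\varepsilon.$$
The first $l$ coordinates of $L$ range over $M$. By (3.3), Lemma 3.5 applies with $p=2$, $u=(au_m,0)$ and $R=\sqrt{\varepsilon(m+4)}$. Since $m+4>1.08\log d$, we have $R/h(L)>\sqrt{(\varepsilon/2)\log d}$ for large $d$. It remains to take $\delta$ small. $\square$

**Remark 3.7.** Each of these lattices is an output of the explicit construction in [13, Section 3.1] for a suitable algebraic vector $\alpha$. The admissible vectors are dense, because they are closed under rational translations. If $\alpha$ is close enough to $z/N$, then $N\alpha$ is closer to $\mathbb Z^d$ than all earlier multiples of $\alpha$, and it rounds to $z$.

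## 4. The smallest mesh ratio of lattice designs

We now turn from the worst lattices to the best ones. All distances in this section are Euclidean.

### 4.1. Lower bound

The $2^d$ corners of the cube coincide modulo an integration lattice, but each needs its own nearby design point. This forces many lattice points into one ball.

We use the Kabatiansky–Levenshtein bound [5]. For fixed $0<\theta\le\pi/3$, a set of unit vectors in $\mathbb R^n$ with pairwise angles at least $\theta$ has at most
$$\left(\frac{2^{-0.599+o(1)}}{\sin(\theta/2)}\right)^{n} \tag{4.1}$$
elements, as $n\to\infty$.

**Theorem 4.1.** *There is $d_0$ with the following property. If $d\ge d_0$ and $\Lambda\subset\mathbb R^d$ is an integration lattice with $N>\lceil10\sqrt d\rceil^d$ points in $[0,1)^d$, then $\rho(P(\Lambda,\Delta))>3.02$ for all $\Delta$.*

*Proof.* Suppose that $P=P(\Lambda,\Delta)$ has $\rho(P)\le3.02$. Divide the cube into $\lceil10\sqrt d\rceil^d$ congruent subcubes. One of them contains two points of $P$, so $q(P)\le1/20$ and $h(P)<1/6$.

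For each corner $c\in\{0,1\}^d$, choose $x_c\in P$ with $|x_c-c|\le h(P)$. The points $y_c=x_c-c$ belong to $\Lambda+\Delta$. They are distinct, because the cubes $[0,1)^d-c$ are disjoint. In particular, $\lambda_1(\Lambda)\le2h(P)$. Adding a shortest vector to the point of $P$ nearest to the center therefore gives another point of $P$. Hence $q(P)=q(\Lambda)$.

Put $R=3.02\,q(\Lambda)$, so that $h(P)\le R$. The $2^d$ points $(y_c,\sqrt{R^2-|y_c|^2})$ lie on the sphere of radius $R$ in $\mathbb R^{d+1}$, at mutual distances at least $2q(\Lambda)$. Applying (4.1) with $\sin(\theta/2)=1/3.02$ gives
$$2^d\le\big(3.02\cdot2^{-0.599+o(1)}\big)^{d+1}.$$
This is false for large $d$, since $3.02\cdot2^{-0.599}<1.994$. $\square$

### 4.2. Upper bound

For $s\in\{\pm1\}^k$, let
$$K_s(R)=\{y\in\mathbb R^k\mid|y|<R,\ s_jy_j>0\text{ for all }j\}.$$
We need one well-separated lattice that covers space with each of these sets. The estimate in [8, Theorem 1.2] does not suffice for a union bound over all $s$. We instead bound all their second moments by a single function. The covering is then completed by adding coordinates, following Rogers [11].

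**Theorem 4.2.** *Let $\varepsilon>0$, and let $d$ be sufficiently large in terms of $\varepsilon$. For every sufficiently large prime $N$, there is $z\in\{1,\dots,N-1\}^d$ such that $\rho(P(\Lambda_{N,z},\Delta))\le4+\varepsilon$ for all $\Delta$.*

*Proof.* Let $l=\lfloor d^{3/4}\rfloor$ and $k=d-l$. Each set $K_s(2)\subset\mathbb R^k$ has volume $V_k$.

*Step 1: a second moment bound for all orthants.* Define
$$\Omega(v)=\operatorname{vol}\{y\in\mathbb R^k\mid y\ge0,\ y+v\ge0,\ |y|^2+|y+v|^2\le8\}.$$
Exchanging $y_j$ and $y_j+v_j$ shows that $\Omega$ is even in each coordinate. Therefore $\operatorname{vol}(K_s(2)\cap(K_s(2)-v))\le\Omega(v)$ for every $s$. Furthermore,
$$\int\Omega=2^kV_{2k}=(k+1)V_k^2\int_0^1\big(4t(1-t)\big)^{k/2}\,dt\le(k+1)V_k^2.$$

Recall that $V_k^2\le(2\pi e/k)^k$. By (2.1) and Markov's inequality, a random lattice $\Gamma\subset\mathbb R^k$ of determinant $V_k$ satisfies
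$$\lambda_1(\Gamma)\ge k^{-1/k},\qquad\lambda_1(\Gamma^\perp)\ge\frac k{20},\qquad\sum_{v\in\Gamma\setminus\{0\}}\Omega(v)\le2(k+1)V_k$$
with probability at least $1-1/k-(2\pi e/20)^k-1/2$. This is positive for large $k$, and we fix such a $\Gamma$.

Let $\nu$ be the Haar probability measure on $\mathbb R^k/\Gamma$, and let $X_s$ be the image of $K_s(2)$ there. The multiplicity with which $K_s(2)$ covers the torus has mean $1$ and second moment at most $2k+3$. By the Cauchy–Schwarz inequality, $\nu(X_s)\ge1/(2k+3)$ for every $s$.

*Step 2: covering almost everything.* Let $a=20/k$, and let $Z_1$ be uniform on $\prod_js_j[0,a]$. Since $(\sin t/t)^2\le(1+t^2/3)^{-1}$, every nonzero $w\in\Gamma^\perp$ satisfies
$$|\mathbb Ee^{2\pi\mathrm i\,w\cdot Z_1}|^2\le(1+\pi^2a^2|w|^2/3)^{-1}\le1/4.$$
Let $Z$ be the sum of $r=\lceil k^{1/3}\rceil$ independent copies of $Z_1$, and put $f(x)=\mathbb P(x-Z\in X_s)$. Parseval's identity gives
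$$\int(f-\nu(X_s))^2\,d\nu\le4^{-r}\nu(X_s).$$
The function $f$ vanishes outside the image $X_{s,0}$ of $K_s(R_0)$, where $R_0=2+ra\sqrt k=2+o(1)$. For large $k$, it follows that
$$1-\nu(X_{s,0})\le(2k+3)4^{-r}\le e^{-k^{1/3}}\qquad\text{for every }s.$$

*Step 3: covering everything.* Let $x_1,\dots,x_l$ be independent and uniform modulo $\Gamma$. Put $X_{s,i}=X_{s,i-1}\cup(X_{s,i-1}+x_i)$ and $\beta_{s,i}=1-\nu(X_{s,i})$. Then
$$\mathbb E[\beta_{s,i}\mid x_1,\dots,x_{i-1}]=\beta_{s,i-1}^2\le e^{-k^{1/3}}\beta_{s,i-1}.$$
Hence $\mathbb E\beta_{s,l}\le e^{-(l+1)k^{1/3}}\le e^{-k^{13/12}}$. By Markov's inequality and a union bound, with probability $1-o(1)$ we have $\beta_{s,l}<k^{-k}$ for all $2^k$ sign vectors.

For large $k$, a cube of side $1/k$ embeds in the torus with measure $k^{-k}/V_k\ge k^{-k}$. So, on the above event, every translate of $-\prod_js_j[0,1/k]$ meets $X_{s,l}$. With $R_1=R_0+k^{-1/2}$, we obtain
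$$\mathbb R^k=\Gamma+\Big\{\sum_{i=1}^lb_ix_i\ \Big|\ b\in\{0,1\}^l\Big\}+K_s(R_1)\qquad\text{for every }s. \tag{4.2}$$

*Step 4: the design.* Apply Lemma 2.2 with $M=d^{-1}\mathbb Z^l$ and $\varphi(e_i/d)=x_i$. We can choose the $x_i$ so that (4.2) holds and $\lambda_1(L)\ge1-o(1)$.

Let $(x',x)\in\mathbb R^l\times\mathbb R^k$, and let $(s',s)$ be a sign vector. Choose $v\in M$ such that
$$0<s_i'(x_i'-v_i-b_i/d)\le2/d\qquad\text{for all }i\text{ and all }b\in\{0,1\}^l.$$
Then select $b$ by applying (4.2) to $x-\varphi(v)$. This shows that
$$L+K_{\tilde s}(R)=\mathbb R^d\quad\text{for all }\tilde s\in\{\pm1\}^d,\qquad R=R_1+2\sqrt l/d=2+o(1).$$
The sets $K_{\tilde s}(R)$ are open, so a compact subset of each already covers. The same identities therefore hold for $AL$ when $A$ is close to $I$. Take $\Lambda_{N,z}=tAL$ from Lemma 2.1, with $N$ so large that $tR\le1/2$.

Given $x\in[0,1]^d$, put $\tilde s_j=1$ if $x_j\le1/2$, and $\tilde s_j=-1$ otherwise. The set $x+K_{\tilde s}(tR)$ lies in $(0,1)^d$ and meets $\Lambda_{N,z}+\Delta$. Hence $P=P(\Lambda_{N,z},\Delta)$ has $h(P)\le tR$. Also $q(P)\ge t\lambda_1(AL)/2$. For large $d$ and $A$ close enough to $I$, the quotient is at most $4+\varepsilon$. $\square$

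## 5. Concluding remarks

We have shown that the worst-case cost of passing from an integration lattice to its design has order $\sqrt{\log d}$. A small mesh ratio of the lattice therefore gives no dimension-free guarantee for the design, and shifting does not help. The upper bound improves the order in (1.1), but with the present constant it is numerically better only for $d$ above roughly $2300$. For $p=1$, the order of the factor for fine lattices remains between $\sqrt{\log d}$ and the bound $\log d$ from [7].

For large $d$, the smallest mesh ratio of rank-1 designs with a sufficiently large prime number of points lies between $3.02$ and $4+o(1)$. We have not closed this gap. Up to rounding, it equals the factor $2^{0.401}$ per dimension between the Kabatiansky–Levenshtein and Minkowski–Hlawka bounds for sphere packings. Finally, Theorem 4.2 is an existence result, and our proof gives no explicit threshold for $N$. An efficient construction that attains its bound would be of practical interest.

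## References

1. H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976), pp. 366–389.
2. G. J. Butler, *Simultaneous packing and covering in Euclidean space*, Proc. London Math. Soc. (3), 25 (1972), pp. 721–735.
3. J. Dick, T. Goda, G. Larcher, F. Pillichshammer, and K. Suzuki, *On the quasi-uniformity properties of quasi-Monte Carlo point sets and sequences – Part I: Lattices and Kronecker sequences*, arXiv:2502.06202, 2025.
4. D. Goldstein and A. Mayer, *On the equidistribution of Hecke points*, Forum Math., 15 (2003), pp. 165–189.
5. G. A. Kabatiansky and V. I. Levenshtein, *Bounds for packings on a sphere and in space*, Problems Inform. Transmission, 14 (1978), pp. 1–17.
6. B. Letwin, V. Reis, and T. Rothvoss, *Strongly log-concave measures and lattices*, arXiv:2610.29238, 2026.
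7. Y. Lian, J. Wang, and F. Xue, *Difference bodies and lattice covering radii*, arXiv:2611.36671, 2026.
8. O. Ordentlich, O. Regev, and B. Weiss, *New bounds on the density of lattice coverings*, J. Amer. Math. Soc., 35 (2022), pp. 295–308.
9. L. Pronzato and A. Zhigljavsky, *Quasi-uniform designs with optimal and near-optimal uniformity constant*, J. Approx. Theory, 294 (2023), 105931.
10. O. Regev and N. Stephens-Davidowitz, *An inequality for Gaussians on lattices*, SIAM J. Discrete Math., 31 (2017), pp. 749–757.
11. C. A. Rogers, *Lattice coverings of space*, Mathematika, 6 (1959), pp. 33–39.
12. M. Rosenblatt, *Remarks on a multivariate transformation*, Ann. Math. Statist., 23 (1952), pp. 470–472.
13. N. Sakai and T. Goda, *Space-filling lattice designs for computer experiments*, arXiv:2602.15390, 2026.
14. C. L. Siegel, *A mean value theorem in geometry of numbers*, Ann. of Math. (2), 46 (1945), pp. 340–347.
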